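# Learning with Long N-grams in Sublinear Time via Entropy Bounded Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Paskov, Mitchell and Hastie showed that the N-gram matrix of a corpus of length $n$, with redundant columns removed, can be stored in $O(n)$ words and multiplied by a vector in $O(n)$ operations. We replace the length of the corpus by its compressed length. Suppose the matrix has $N$ rows and $M$ columns, and a context model of size $P$ encodes the corpus in $B$ bits. With $m=M+P$ and $k\approx n/m$, we multiply exactly in $O(N+mk^\epsilon+B/\log k)$ time for any fixed $\epsilon>0$. Our data structure uses $O(B)$ bits plus $O(N+mk^\epsilon)$ words and is built in linear time. The N-grams may be arbitrarily long. For *every* corpus over $\sigma$ letters, compressible or not, the time is $O(N+n/\max\{1,\log_\sigma(n/M)\})$. Over a fixed alphabet, multiplication is therefore sublinear whenever the input and output vectors are. For $M\ge\max\{\sigma,\log^2 n\}$ we prove that this bound is optimal among monotone circuits. If also $M\le n^{1-\Omega(1)}$, it is optimal among all linear circuits.

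## 1 Introduction

N-gram counts are a standard representation of text and biological sequences. A corpus becomes a matrix with one row per document and one column per selected substring, and fitting a linear model comes down to multiplying this matrix by many vectors. Long N-grams can improve predictions, but they can also make the matrix far larger than the corpus.

Paskov, Mitchell and Hastie (Paskov, 2015) removed this obstacle. Their main result, Theorem 2 of that paper, states that any such matrix without redundant columns needs only $O(n)$ memory and $O(n)$ operations per product, where $n$ is the corpus length. This cannot be improved when the matrix has $\Theta(n)$ columns. In practice, however, features are screened before training, and the number $M$ that survive is much smaller than $n$. The linear bound does not benefit from screening, nor from the predictability of the text.

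This paper shows how to benefit from both. If a context model of size $P$ compresses the $N$ documents to $B$ bits, then a product costs

$$O\!\left(N+mk^{\epsilon}+\frac{B}{\log k}\right),\qquad m=M+P,\quad k=\max\{2,\lceil n/m\rceil\}.$$

Thus each operation accounts for about $\log k$ bits of the *compressed* corpus. For example, any $n^{0.99}$ N-grams of any DNA corpus can be handled in $O(N+n/\log n)$ time. On corpora of low entropy the saving can be polynomial in $n$. We also prove matching lower bounds.

The score of a document is the sum, over its suffixes, of a function that changes value only $O(M)$ times in lexicographic order. We show that the probable stretches of text can move through the constant pieces of this function in few ways, however long the features are. Their partial sums can therefore be tabulated and shared across the corpus.

Section 2 derives the algorithm and its data structure and states the main result, Theorem 1. Section 3 builds the data structure in linear time. Section 4 proves the lower bounds.

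### 1.1 Related Work

The closest work is (Paskov, 2015), whose tree recursion is the first stage of our algorithm. We know of no earlier $o(n)$ multiplication bound that holds for all corpora over a fixed alphabet and for N-grams of unrestricted length.

Compressed indexes (Ferragina, 2005a) reduce the memory of suffix tree computations, including string kernels (Belazzougui, 2015). The rank of a suffix can now be retrieved in constant time from $O(n\log\sigma)$ bits (Kempa, 2026). This yields a compact multiplication routine, but one that still visits all $n$ positions. Grammar compression speeds up the counting of N-grams of a fixed length, at a cost that grows with that length (Goto, 2011). It has also been applied to data matrices (Tabei, 2016), with entropy bounds in (Ferragina, 2022). Those bounds concern the list of nonzero matrix entries, which in our setting can be much longer than the corpus. Packed dictionary matching (Belazzougui, 2010) reads several letters per operation, but its structures grow with the total pattern length and it reports occurrences individually.

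Several of our ingredients have well-known origins. Tabulating short blocks is the method of (Arlazarov, 1970), and cutting text into blocks of similar probability is due to (Tunstall, 1967). Treating contexts as intervals of sorted suffixes comes from (Ferragina, 2005b). Lemma 1 is an analogue of the fact that every substring has an occurrence touching a run boundary of the Burrows–Wheeler transform (Kempa, 2018), (Gagie, 2020). Lemma 3 uses the multiscale idea of block trees (Belazzougui, 2021). The lower bounds apply the methods of (Nechiporuk, 1969) and (Rónyai, 2001).

### 1.2 Multiplication in Machine Learning

Gradient and Krylov methods access a feature matrix $\mathcal X$ through the products $\mathcal Xw$ and $\mathcal X^Ty$. The matrix stays fixed while the vectors change, so we preprocess once and measure the cost per product.

We use a word RAM with $\Theta(\log n)$-bit words. A vector entry counts as one word, and adding two entries counts as one operation. Our time bounds include all decoding and indexing. Logarithms are binary unless a base is shown.

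### 1.3 Background and Notation

The corpus consists of nonempty documents $D_1,\dots,D_N$ of total length $n$ over the letters $\{1,\dots,\sigma\}$, where $2\le\sigma\le n$. We append a distinct terminator to each document, smaller than every letter. A *suffix* is a nonempty suffix of a terminated document. There are $n+N\le 2n$ suffixes, all distinct. We sort them lexicographically and rank them from $0$.

A suffix $x$ is *extendable* if it is not an entire terminated document. In that case $c(x)$ is the letter preceding it, and $\pi(x)=c(x)x$ is the next longer suffix. Exactly $n$ suffixes are extendable.

#### 1.3.1 Node Matrices

Two N-grams of the corpus are equivalent if they start at the same positions. Equivalent N-grams have identical counts, and the equivalence classes correspond to nodes of the suffix tree. For any set $\mathcal V$ of $M\ge1$ classes, the *node matrix* $\mathcal X\in\mathbb Z_+^{N\times M}$ of (Paskov, 2015) records how often each class occurs in each document.

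The suffixes that begin with an N-gram of class $v$ form an interval $J_v$ of the sorted list, and $\mathcal X_{iv}$ is the number of suffixes of document $i$ in $J_v$. These intervals are distinct, and any two are nested or disjoint, so $M<2n$. We take them as input; they can be read from the suffix tree in $O(n)$ time.

#### 1.3.2 Context Models

A *context model* is any partition of the sorted suffixes into intervals, called *contexts*. Let $n_I$ be the number of extendable suffixes in context $I$, and let $n_{I,c}$ be the number of those preceded by $c$. The *size* $P$ of the model is the number of contexts plus the number of pairs $(I,c)$ with $n_{I,c}>0$. Hence $P\le 3n$. Its *code length* is the sum over these pairs

$$B=\sum_{I,c}n_{I,c}\log\frac{n_I}{n_{I,c}}\;\le\; n\log\sigma. \tag{1}$$

A single context has $P\le\sigma+1$. Grouping suffixes by their first $q$ characters, with all terminators treated as equal, gives $P=O(\sigma^{q+1})$ and $B=nH_q$. Here $H_q$ is the empirical entropy of a letter given the $q$ characters after it. Variable-order Markov models give further examples. The model need not be related to the features.

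## 2 Fast Multiplication

Fix a node matrix, a context model and a constant $0<\epsilon\le1$. Hidden constants in Sections 2 and 3 may depend on $\epsilon$. Set

$$m=M+P,\qquad k=\max\{2,\lceil n/m\rceil\},\qquad h=\lceil 3/\epsilon\rceil,\qquad u=\lceil k^{1/h}\rceil .$$

Then $2\le u\le k\le u^h$ and $u^3\le 8k^\epsilon$.

Cut the sorted list at every context boundary, at both ends of every $J_v$, and after every $k$-th suffix. We call the resulting intervals *cells*. Each cell has at most $k$ suffixes, and the number of cells is at most $P+2M+2n/k\le 4m$. An arbitrary string *lies in* a cell $A$ if it is lexicographically between $\min A$ and $\max A$, inclusive. A string lies in at most one cell.

For a weight vector $w$, the function $f(x)=\sum_{v:\,x\in J_v}w_v$ is constant on the suffixes of each cell $A$. Write $\phi_A$ for this constant. The entry $(\mathcal Xw)_i$ is the sum of $f$ over the suffixes of document $i$.

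### 2.1 Repeated Sums in the Node Matrix

A *path* of length $\ell$ is a sequence of suffixes $x_0,\dots,x_\ell$ with $x_{i+1}=\pi(x_i)$. Write $x_i=t_ix_0$, so that $t_i$ consists of $i$ letters, and let $A_i$ be the cell of $x_i$. We associate three quantities with the path.

- Its *type* is $(t_\ell,A_0,\dots,A_\ell)$.
- Its *value* is $\phi_{A_1}+\dots+\phi_{A_\ell}$.
- Its *cost* is the sum of the costs of its steps. The step from a suffix $x$ in context $I$ to $\pi(x)$ costs $\log(n_I/n_{I,c(x)})$.

Value and cost depend only on the type, and both add when paths are concatenated. Each document gives one path, starting at its terminator and ending at the entire document. The value of the $i$-th such path is $(\mathcal Xw)_i$, and the costs of these $N$ paths sum to $B$. A path is *cheap* if its cost is at most $\log u$. Subpaths of cheap paths are cheap.

We say that a path is *anchored at* $x_j$ if there is a string $y$ such that

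$$t_jy=\min A_j\quad\text{and}\quad t_iy\text{ lies in }A_i\text{ for all }0\le i\le\ell. \tag{2}$$

The strings $t_iy$ need not occur in the corpus. Informally, we lower the starting string of the path until one of its extensions meets a cell boundary.

**Lemma 1.** *Every path is anchored at some $x_j$. Every subpath containing $x_j$ is then also anchored at $x_j$.*

*Proof.* Let $b_i=\min A_i$, so that $b_i\le t_ix_0$. Call $i$ *active* if $t_i$ is a prefix of $b_i$. In that case write $b_i=t_iy_i$, and note that $y_i\le x_0$. Index $0$ is active. Choose an active $j$ with $y_j$ largest and put $y=y_j$.

For every $i$ we have $t_iy\le t_ix_0=x_i$. If $i$ is active, then $b_i=t_iy_i\le t_iy$. If not, then $b_i$ is at most $t_ix_0$ and does not begin with $t_i$, so it is smaller than every string beginning with $t_i$. In both cases $b_i\le t_iy\le x_i$, which proves (2). For a subpath starting at $x_a$, use $t_ay$ in place of $y$. □

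Call a path *anchored* if it is anchored at its first or last suffix. The next lemma is the source of our savings. Its bound does not depend on the length of the path, the lengths of the features, or the alphabet.

**Lemma 2.** *For each $\ell\ge1$, the cheap anchored paths of length $\ell$ have at most $4m(u+1)$ types.*

*Proof.* By (2), the pair $(t_\ell,y)$ determines the type. If the anchor is the last suffix, then $\min A_\ell=t_\ell y$ determines this pair. This case gives at most $4m$ types.

If the anchor is the first suffix, fix $A_0$ and hence $y=\min A_0$. Starting from $y$, repeat the following random step $\ell$ times. If the current string lies in a cell of a context $I$ with $n_I>0$, prepend the letter $c$ with probability $n_{I,c}/n_I$. Otherwise stop.

For a path of cost $s$ anchored at its first suffix in $A_0$, condition (2) shows that this process produces $t_\ell y$ with probability $2^{-s}$. For a cheap path this is at least $1/u$. Distinct choices of $t_\ell$ are disjoint events, so there are at most $u$ of them for each $A_0$. □

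We cannot afford to tabulate every length, so we use only the lengths in

$$\Lambda_j=\{au^i:\ 1\le a\le u,\ 0\le i<j\}.$$

**Lemma 3.** *For $j\ge1$, every path of length at most $u^j$ is a concatenation of at most $2^{j+1}-2$ anchored paths with lengths in $\Lambda_j$.*

*Proof.* Choose an anchor by Lemma 1. On each side of it, take the longest subpath that has the anchor as an endpoint and whose length is a multiple of $u^{j-1}$. Discard subpaths of length zero. This gives at most two anchored paths with lengths in $\Lambda_j$.

At most two subpaths remain, each shorter than $u^{j-1}$. If $j=1$ they have length zero. Otherwise induction gives at most $2+2(2^j-2)$ paths in total. □

A *block* is a cheap anchored path with length in $\Lambda_h$, and an *entry* is the type of a block. By Lemma 2 there are at most $4m(u+1)hu=O(mu^2)$ entries. By Lemma 3, every cheap path of length at most $u^h$ splits into $O(1)$ blocks.

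**Lemma 4.** *The document paths can be cut into $Z=O(N+m+B/\log k)$ pieces, each a block or a single step. Moreover, $Z\le n$.*

*Proof.* Parse each document path greedily. If the next step costs more than $\log u$, make it a piece. There are at most $B/\log u$ such steps. Otherwise remove the longest cheap initial subpath of length at most $k$, and call it a *phrase*.

At most $N$ phrases finish a document, and at most $n/k\le m$ have length $k$. Every other phrase costs more than $\log u$ when extended by the next step. A step belongs to at most two of these extended phrases, so there are at most $2B/\log u$ of them.

Split each phrase into $O(1)$ blocks and use $\log u\ge(\log k)/h$. Finally, the pieces are nonempty and partition the $n$ steps, so $Z\le n$. □

### 2.2 Fast Multiplication Algorithm

We first express long entries through shorter ones. Suppose an entry $e$ has length in $(u^j,u^{j+1}]$, where $0\le j<h$. Choose one block of type $e$, cut it into at most $u$ subpaths of length at most $u^j$, and split each into $O(1)$ blocks. The list $R(e)$ of their types is the *rule* of $e$. It has $O(u)$ members, all of length at most $u^j$.

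For $v\in\mathcal V$, let $\mathrm p(v)$ be the member of $\mathcal V$ whose interval is the smallest one strictly containing $J_v$. For a cell $A$, let $v(A)$ be the member whose interval is the smallest one containing $A$. A term that refers to a nonexistent member is zero. The algorithm evaluates

$$\beta_v=w_v+\beta_{\mathrm p(v)},\qquad \phi_A=\beta_{v(A)}, \tag{3a}$$

$$\gamma_e=\begin{cases}\phi_A&\text{if $e$ has length 1 and last cell $A$,}\\ \sum_{e'\in R(e)}\gamma_{e'}&\text{otherwise,}\end{cases} \tag{3b}$$

$$(\mathcal Xw)_i=\sum_{\text{pieces $g$ of document } i}\operatorname{val}(g). \tag{3c}$$

Here $\operatorname{val}(g)$ is $\gamma_e$ for a block of type $e$, and $\phi_A$ for a single step into cell $A$. The recursion for $\beta$ is that of (Paskov, 2015).

**Theorem 1.** *Fix $0<\epsilon\le1$. Let $\mathcal X$ be any node matrix with $M$ columns for a corpus of $N$ documents and $n$ letters. Given any context model of size $P$ and code length $B$, put $m=M+P$ and $k=\max\{2,\lceil n/m\rceil\}$. Then $\mathcal X$ can be stored in $O(B)$ bits plus $O(N+mk^\epsilon)$ words. Within this memory, a vector can be multiplied by $\mathcal X$ or $\mathcal X^T$ in time*

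$$O\!\left(N+mk^\epsilon+\min\left\{n,\frac{B}{\log k}\right\}\right).$$

*The only arithmetic on vector entries is addition. The data structure can be built deterministically in $O(n)$ time.*

*Proof.* Evaluating (3a) from larger to smaller intervals gives the value of $f$ on every cell in $O(m)$ time. Evaluate (3b) in order of increasing length. By induction, $\gamma_e$ is the value of every path of type $e$. This stage has $O(mu^2)$ rules of length $O(u)$, so it takes $O(mu^3)=O(mk^\epsilon)$ time and words. Equation (3c) is correct because values add under concatenation, and it has $Z$ terms in total.

Lemma 5 below stores the pieces within the claimed memory and decodes them in constant time each. Lemma 4 now gives the time bound for $\mathcal Xw$.

For $\mathcal X^Ty$, give every $\gamma_e$, $\phi_A$ and $\beta_v$ an accumulator, initially zero. For every piece of document $i$, add $y_i$ to the accumulator of the variable that represents its value. Then go through (3b) and (3a) in reverse order, adding the accumulator of each left-hand side to that of each term on its right. This applies the transposes of the linear operations in (3) in reverse order. It leaves $(\mathcal X^Ty)_v$ in the accumulator of $\beta_v$, at the same cost.

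Section 3 proves the construction bound. □

#### 2.2.1 Efficiency Gains

Since $m\le5n$, we have $mk^\epsilon=O(n)$. Also $B\le n\log n$. Theorem 1 therefore always gives $O(n)$ time and words, which recovers the theorem of (Paskov, 2015). It improves on that theorem even with the trivial context model. Define

$$\lambda=\max\{1,\log_\sigma(n/M)\}.$$

**Corollary 1.** *Every node matrix can be stored in $O(N+n/\lambda)$ words and multiplied by a vector, on either side, in $O(N+n/\lambda)$ time.*

*Proof.* If $\lambda<4$, use the $O(n)$ bound. Otherwise take a single context and $\epsilon=1/2$. Then $m\le M+\sigma+1\le2\sigma M$, so $k\ge n/m\ge\sigma^{\lambda-2}\ge\sigma^{\lambda/2}$. Hence $B/\log k\le 2n/\lambda$ and $m\sqrt k\le 2n/\sqrt k=O(n/\lambda)$. The $O(B)$ bits occupy $O(n/\log_\sigma n)=O(n/\lambda)$ words. □

For a fixed alphabet this is $o(n)$ whenever $N+M=o(n)$. That condition is necessary simply to read the input and write the output.

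**Corollary 2.** *Fix $\alpha,\epsilon\in(0,1)$. If $M$ and $\sigma^{q+1}$ are at most $n^{1-\alpha}$, then time and memory in words are both*

$$O\!\left(N+\frac{nH_q}{\log n}+n^{1-\alpha+\epsilon}\right).$$

*Proof.* The order-$q$ model has $m=O(n^{1-\alpha})$, and so $\log k=\Omega(\log n)$. □

These gains cannot come from a sharper analysis of the earlier algorithm. Suppose the features are the binary strings of length $q$ in the corpus, and no document contains any of them twice. The sparse matrix $\Phi$ scanned in (Paskov, 2015) then has at least $n-N(q-1)$ nonzero entries. For de Bruijn sequences with $2^q\approx\sqrt n$ this is $\Theta(n)$, whereas Corollary 1 gives $O(n/\log n)$.

### 2.3 Matrix Data Structure

One pointer per piece would cost $\Theta(\log n)$ bits. We can use fewer because each piece starts in the cell where the previous one ended, and cells are small.

**Lemma 5.** *The pieces can be stored in $O(B)$ bits plus $O(N+mu^2)$ words so that those of any document can be decoded in order, in constant time each.*

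*Proof.* For each document, store its initial cell, its number of pieces and a pointer into a bit stream. The decoder maintains the current cell $A$, which records its context $I$. One bit tells whether the next piece is a block or a single step.

*Blocks.* Each cell has an array of the entries that start in it, and each entry records its last cell. A path is determined by its first suffix and its length, so the array has at most $k|\Lambda_h|\le khu$ members. An index into it takes $O(\log k)$ bits.

*Single steps.* Let the step go from $x\in A$ to $\pi(x)$. Put $c=c(x)$ and $\rho=n_I/n_{I,c}$, so the step costs $\log\rho$. We write three fields.

The first identifies $c$. Each context lists its letters by decreasing count. The position of $c$ in this list is at most $\rho$, so its gamma code (Elias, 1975) has at most $2\log\rho+1$ bits.

The second identifies the rank of $\pi(x)$. Number the extendable suffixes of $I$ from $0$, and let $L=k\lceil\rho\rceil$. For each integer $0\le j\le n_I/L$, let $x'$ be the first suffix of $I$ that is preceded by $c$ and has number at least $jL$. If it exists, store the rank of $\pi(x')$ in a table $T_{I,c}[j]$. These tables have total size at most

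$$\sum_{I,c}\left(\frac{n_{I,c}}{k}+1\right)\le \frac nk+P\le 2m.$$

The cell $A$ stores the number $a$ of extendable suffixes of $I$ before it. With $j=\lfloor a/L\rfloor$, the number of $x$ lies in $[jL,\,jL+L+k)$. Thus $x'$ exists and $x'\le x$. The difference between the ranks of $cx$ and $cx'$ equals the number of suffixes in $[x',x)$ preceded by $c$, which is less than $L+k\le2L$. We write this difference in $\lceil\log 2L\rceil$ bits.

The third field identifies the new cell. The cells refine the partition of the ranks into consecutive groups of $k$. We store the first cell of each group, using $O(m)$ words. The rank determines the group, and $\lceil\log k\rceil$ bits select the cell within it.

A single step therefore takes $O(\log k+\log\rho)$ bits. By Lemma 4, the stream has

$$O(Z\log k+B)=O(B+(N+m)\log k)$$

bits. Each field occupies $O(1)$ words and is read in constant time. For gamma codes this uses constant-time computation of the most significant bit of a word (Fredman, 1993). □

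Since documents are decoded independently, the same structure multiplies any subset of the rows, as is needed in cross-validation.

## 3 Preprocessing

We now complete the proof of Theorem 1 by building the data structure in $O(n)$ time.

### 3.1 Computing Cells and Anchors

Compute the suffix array, its inverse, and the longest common prefix lengths of adjacent suffixes in $O(n)$ time (Kärkkäinen, 2006), (Kasai, 2001). Radix sorting and linear scans then give the cells, the pointers $\mathrm p(v)$ and $v(A)$, the counts $n_{I,c}$, and the tables for single steps in Lemma 5.

A running minimum within each cell $A$ gives the longest common prefix length of every $x\in A$ with $\min A$. In Lemma 1, index $i$ is active exactly when this length for $x_i$ is at least $i$. Since $t_i$ contains no terminator, $y_i$ is then a suffix of the corpus, and its rank is available in constant time. An anchor of a path of length $\ell$ can therefore be found in $O(\ell)$ time. The recursion of Lemma 3 has constant depth, so it also takes $O(\ell)$ time.

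### 3.2 Producing the Matrix Structure

The greedy parse does not need exact logarithms. Replace a step cost $\log\rho$ by $\lceil\log\rho\rceil$ if $\rho\ge2$, and by $\lceil 2n(\rho-1)\rceil/n$ otherwise. On $[1,2]$ we have $\rho-1\le\log\rho\le2(\rho-1)$, and $\rho-1$ is either zero or at least $1/n$. The rounded cost thus lies between $\log\rho$ and $3\log\rho$, and it is a multiple of $1/n$. Phrases chosen with rounded costs are still cheap, and the count in Lemma 4 holds with $3B$ in place of $B$. This gives all pieces in $O(n)$ time.

We create only the entries that are used. Start with the collection of blocks among the pieces. For $j=h-1,\dots,0$, group by type the blocks of the collection with length in $(u^j,u^{j+1}]$, and create one entry per group. Replace one representative of each group by the blocks of its rule, and remove the other members. Finally, group the blocks of length one.

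The blocks in the collection never share a step. Their types are therefore strings of total length $O(n)$ over an integer alphabet of size $O(n)$. Such strings can be sorted in $O(n)$ time (Aho, 1974), and there are $O(1)$ rounds. Radix sorting the entries by length and by first cell, and writing the bit stream, takes $O(n)$ further time.

## 4 Lower Bounds

A *linear circuit* has the entries of $w$ as inputs. Each gate computes a linear combination, with fixed real coefficients, of two earlier values. Each output is an input, a gate, or zero. The circuit is *monotone* if all coefficients are nonnegative. Both the algorithm of (Paskov, 2015) and ours evaluate monotone circuits. A circuit may depend arbitrarily on the matrix, so the bounds below allow unlimited preprocessing.

**Theorem 2.** *Let $n$ be sufficiently large, let $2\le\sigma\le M\le n$, and suppose $M\ge\log^2n$. Consider node matrices with at most $M$ columns for corpora of length at most $n$ over $\sigma$ letters.*

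1. *Some such matrix with $o(n/\log_\sigma n)$ rows requires $\Omega(n/\log_\sigma n)$ gates in every linear circuit. Any encoding of these matrices requires $\Omega(n\log\sigma)$ bits in the worst case.*
2. *Some such matrix with $O(n/\log_\sigma n)$ rows requires $\Omega(n/\lambda)$ gates in every monotone circuit.*

Thus Corollary 1 is optimal for monotone circuits throughout this range. It is optimal for all linear circuits when $M\le n^{1-\Omega(1)}$, since then $\lambda=\Theta(\log_\sigma n)$.

It suffices to prove the theorem for $\sigma\ge3$. For $\sigma=2$, take a ternary instance with length bound $n'=\lfloor n/6\rfloor$ and column bound $\min\{M,n'\}$. Replace its letters by $110000$, $110010$ and $110100$ in both documents and features. The string $11$ occurs only at the start of a codeword, so the matrix is unchanged. From now on we reserve one letter, written $\#$, as a marker.

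### 4.1 General Circuits

We use the following bound of (Rónyai, 2001). Given $p$ real polynomials of degree at most $d$ in $t$ variables, the set of those that vanish at a point takes at most $\binom{pd+t}{t}$ values as the point ranges over $\mathbb R^t$.

*Proof of Theorem 2, part 1.* Put

$$W=\min\{M,\lfloor\sqrt n\rfloor\},\quad a=\min\{\sigma-1,W\},\quad \tau=\lceil\log_aW\rceil,\quad s=\lfloor\sqrt W\rfloor .$$

Since $3\le\sigma\le M\le n$, we have $\log a=\Omega(\log\sigma)$. Also $\tau+1\le3\log_aW$. Choose $W$ distinct features, each consisting of $\#$ followed by $\tau$ other letters.

The first document lists all the features, so they form $W$ distinct classes. Its length is $O(\sqrt n\log n)\le n/2$. Add $N-1=\lfloor n/(2s(\tau+1))\rfloor$ documents, each listing an arbitrary set of $s$ features. The corresponding row is the indicator vector of that set. The number of different $0/1$ matrices obtained is

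$$\binom Ws^{N-1}\ge W^{s(N-1)/2}\ge 2^{(n\log a)/24}=2^{\Omega(n\log\sigma)}. \tag{4}$$

This proves the memory bound. Because $W\ge\log^2n$, we also have

$$N=O\!\left(\frac{n\log\sigma}{s\log W}\right)=o(n/\log_\sigma n).$$

Suppose all these matrices have circuits with $S$ gates. We may assume $S\le n$. There are at most $(2n)^{2S+N}$ ways to wire the gates and choose the outputs. For a fixed wiring, the at most $n^2$ matrix entries are polynomials of degree at most $n$ in the $2S$ coefficients. A $0/1$ matrix is determined by its zeros, so each wiring computes at most $\binom{n^3+2S}{2S}\le(n^3+1)^{2S}$ of our matrices.

Comparison with (4) gives $(S+N)\log n=\Omega(n\log\sigma)$. Hence $S=\Omega(n/\log_\sigma n)$. □

### 4.2 Monotone Circuits

The following lemma is the argument of (Nechiporuk, 1969), in the form we need.

**Lemma 6.** *Suppose a $0/1$ matrix has $N$ rows, $d\ge2$ ones in each row, and no $2\times2$ submatrix of ones. Every monotone circuit for it has at least $(d-1)N/2$ gates.*

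*Proof.* Let the circuit have $S$ gates. Delete wires with coefficient zero, and attach a new sink to each output. There are at most $2S+N$ wires. Nothing cancels, so entry $(i,v)$ equals one exactly when input $v$ reaches sink $i$. Consequently, a node reached by two inputs reaches at most one sink.

For each entry $(i,v)$ equal to one, choose a route from input $v$ to sink $i$. The sink is reached by at least two inputs. Some wire on the route therefore goes from a node reached only by input $v$ to a node reached by at least two inputs. The latter reaches only sink $i$, so this wire determines $(i,v)$. Hence $dN\le2S+N$. □

*Proof of Theorem 2, part 2.* If $M\le n^{0.9}$, then $\lambda\ge0.1\log_\sigma n$ and part 1 applies. Otherwise put

$$Q=\max\{2,\lceil n/M\rceil\},\quad d=\lfloor\log_Q\sqrt n\rfloor,\quad \tau=\lceil\log_{\sigma-1}Q\rceil,\quad \tau'=\lceil\log_{\sigma-1}n\rceil .$$

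Then $d\ge2$ and $\tau=O(\lambda)$. Since $d\ge\frac14\log_Qn$, we have $\tau'\le4d\tau$. Let $L=2d\tau+\tau'+1$, so that

$$\log_\sigma n\le L\le7d\tau=O(\log n).$$

Without using $\#$, choose $Q$ distinct strings of length $\tau$, called *digits*, and $\lfloor n/(LQ^d)\rfloor\ge1$ distinct strings of length $\tau'$, called *tags*. For each tag $g$ and each tuple of digits $(z_1,\dots,z_d)$, create the document

$$z_1\cdots z_d\;\#\;g\;z_1\cdots z_d .$$

Every document has length $L$, and their number satisfies $n/(2L)\le N\le n/L\le n/\log_\sigma n$. The features are all strings

$$z_{j+1}\cdots z_d\;\#\;g\;z_1\cdots z_{j-1},\qquad 1\le j\le d .$$

There are $dN/Q\le n/Q\le M$ of them.

The marker fixes the alignment. A feature therefore occurs once in each of the $Q$ documents that have its tag and agree with its digits outside position $j$, and nowhere else. Different features have different columns, so they belong to different classes. Each row has $d$ ones.

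Two distinct documents that share a feature differ in exactly one digit position, and that position determines the shared feature. There is thus no $2\times2$ submatrix of ones. Lemma 6 gives at least $dN/4\ge n/(56\tau)=\Omega(n/\lambda)$ gates. □

### 4.3 Compressible Corpora

The dependence on $B$ in Theorem 1 is also necessary when $B$ is much smaller than $n$.

**Corollary 3.** *Let $n$ be sufficiently large and $\log^2n\le M\le b<n$. There is a ternary corpus of length $n$ with $N=O(b/\log b)$ documents and a context model with $P=O(1)$ and $B=O(b)$, for which some node matrix with at most $M$ columns requires $\Omega(b/\log(2b/M))$ monotone gates.*

*Proof.* Take the binary instance of Theorem 2, part 2, with $b$ in place of $n$. Bring the length up to $n$ with one document that repeats a new, largest letter. This adds a zero row. Use two contexts: the suffixes beginning with the new letter, and all others. The first contributes nothing to $B$, and the second has at most $b+1$ extendable suffixes. □

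If $b\ge M(n/M)^{2\epsilon}$, Theorem 1 gives $O(b/\log(2b/M))$ on these instances, so the bounds match.

The corollary also shows that no monotone algorithm achieves $O(N+mk^{o(1)}+B/\log k)$. Take $M=\lfloor\sqrt n\rfloor$ and $b=\lfloor M^{1+\eta}\rfloor$ for a fixed $\eta\in(0,1)$. For large $n$, such a bound would be $O(b/\log n)$ with a constant independent of $\eta$. The lower bound is $\Omega(b/(\eta\log n))$, which is a contradiction for small $\eta$.

## 5 Conclusion

After linear preprocessing, the cost of multiplying an N-gram matrix is governed by the compressed length of the corpus and the number of selected features, regardless of how long those features are. In the range of Theorem 2, the worst-case monotone complexity is $\Theta(n/\max\{1,\log_\sigma(n/M)\})$, up to an additive $O(N)$.

Two questions remain. When $M=n^{1-o(1)}$, our matching lower bound applies only to monotone circuits, and we do not know whether subtraction helps. Our results are also asymptotic, with unoptimized constants, so the corpus sizes at which the method pays off in practice have yet to be measured.
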